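\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Diffusivity Estimation in an SPDE Model for Cell Repolarisation when the Point Spread Function Is Unknown}
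\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The activator of the stochastic Meinhardt model is observed as a movie of pixel values. We ask whether its diffusivity can be estimated without knowing the point spread function of the microscope, and at what price. The finite difference version of the augmented MLE, which has been used in this situation, turns out to be inconsistent. For $n$ pixel values on a parabolically scaled grid we construct an estimator whose relative error is asymptotically normal with variance $16\sqrt{3/\pi}\,\sqrt{\log n}/n$, whatever the point spread function and the model parameters. A local minimax bound shows that both the logarithm and the constant are optimal.
\end{abstract}

\section{Introduction}

Stochastic partial differential equations (SPDEs) have become practical models for the dynamics inside a cell, and their diffusion coefficients can be inferred from the small-scale fluctuations of one trajectory. These fluctuations are also the part of the signal that a microscope distorts most. In this paper we determine how much information on a diffusivity is left when the distortion is unknown.

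We work with the activator-inhibitor system
\begin{equation}\label{eq:spde}
\begin{cases}
\partial_tA(t,x)=D_A\partial_x^2A(t,x)+f_A(X(t,x),x)+\sigma_A\dot W_A(t,x),\\
\partial_tI(t,x)=D_I\partial_x^2I(t,x)+f_I(X(t,x),x)+\sigma_I\dot W_I(t,x),
\end{cases}
\end{equation}
where $X=(A,I)$ and $\dot W_A,\dot W_I$ are independent space-time white noises. Altmeyer, Bretschneider, Jan\'ak and Rei\ss{} \cite{ABJR} proposed it as a model for cell repolarisation. They estimate $D_A$ from local measurements, which are convolutions of $A$ with a point spread function $K$ scaled to width $\delta$. Their central limit theorem for the augmented MLE assumes that the convolutions with $K''$ are observed as well. Their experimental data do not contain these, so they take finite differences of neighbouring pixels instead. The resulting analysis, including the confidence intervals, makes no use of $K$. This raises the question whether any procedure that ignores $K$ can be valid, and how precise it can be.

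Local measurements were introduced in \cite{AR} and extended to semilinear equations in \cite{ACP}. For a given kernel and a number of locations of order $\delta^{-1}$, the optimal rate is $\delta^{3/2}$ \cite{ATW}. For point values on a grid with $M$ locations and $N\asymp M^2$ times it is $(MN)^{-1/2}$, which is of the same order \cite{HT,HT2}. Additive measurement errors are treated in \cite{PR}. We know of no rate or lower bound in this literature for pixel values with an unknown kernel.

In microscopy, $k$-space image correlation spectroscopy \cite{KRW} and differential dynamic microscopy \cite{CT} do dispense with $K$; see \cite{GHLL} for a likelihood version. For diffusive dynamics they fit one decaying exponential to the autocovariance of each spatial Fourier mode, and a free amplitude absorbs $K$. We borrow this starting point. On a pixel grid, however, each mode is a superposition of infinitely many aliased frequencies. Its autocovariance is then an infinite sum of exponentials with unknown amplitudes, and it is this sum that determines the attainable precision.

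Our estimator removes the first $q\asymp(\log n)^{1/3}$ exponentials by a linear filter, where $n=MN$. For a fixed number of exponentials this is the classical Prony or extended Yule--Walker method \cite{SSF}. We prove that
\[
\frac{\sqrt n}{(\log n)^{1/4}}\Big(\frac{\hat D_A}{D_A}-1\Big)\xrightarrow{d}N\big(0,16\sqrt{3/\pi}\big).
\]
Conversely, we show that a vanishing perturbation of $K$ can imitate the effect of a local change of $D_A$ on almost all of the first $q$ autocovariances. This gives a matching lower bound for every fixed system \eqref{eq:spde}. The perturbation solves a moment problem for real exponentials, in the spirit of the moment method of parabolic control \cite{FR}.

Section \ref{sec:model} sets up the observation scheme and Section \ref{sec:fd} identifies the limit of the finite difference estimator. The new estimator is derived in Section \ref{sec:est} and shown to be optimal in Section \ref{sec:opt}. Section \ref{sec:exp} returns to the experiment of \cite{ABJR}, and Section \ref{sec:disc} collects what remains open. Appendix \ref{app} contains the proofs.

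\section{The stochastic Meinhardt model on a pixel grid}\label{sec:model}

We consider \eqref{eq:spde} on $[0,T]\times\Lambda$, $\Lambda=\R/(L\Z)$, with $D_A,D_I,\sigma_A>0$, $\sigma_I\ge0$ and a deterministic initial value $(A_0,I_0)\in C^2(\Lambda;\R^2)$. The functions $f_A,f_I$ are Lipschitz on $\R^2\times\Lambda$ and otherwise arbitrary. This covers the Meinhardt nonlinearities
\[
f_A(y,x)=r_A\frac{(1-a\cos(2\pi x/L))(b_A+y_1^2)}{(\zeta_I+|y_2|)(1+\zeta_Ay_1^2)}-r_Ay_1,\qquad f_I(y,x)=b_Iy_1-r_Iy_2
\]
of \cite{ABJR}. There is a unique continuous mild solution \cite{DPZ,ABJR}.

The contour is covered by $M$ pixels with spacing $\delta=L/M$. Frames are taken at time distance $\tau=r\delta^2$, where $r>0$ is fixed and known. With $N=\lfloor T/\tau\rfloor$, the data are
\begin{equation}\label{eq:data}
Y_{j,k}=\delta^{-1/2}\int_\R A(j\tau,x)\,K(\delta^{-1}x-k)\,dx,\qquad 1\le j\le N,\quad k\in\Z/(M\Z).
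\end{equation}
Their number is $n=MN\asymp\delta^{-3}$, and limits refer to $M\to\infty$. The unknown kernel belongs to
\[
\mathcal K=\Big\{K\in L^1(\R):\int_\R K=1\Big\},
\]
equipped with the $L^1$-distance. Box, bump and Gaussian kernels are included, and pixels may overlap. Our estimators are unchanged when the data are multiplied by a constant, so $\int K=1$ is only a normalisation. We write $\hat K(\xi)=\int K(x)e^{-i\xi x}dx$ and $\vt=rD_A$.

For $\omega\in(2\pi/M)\Z\cap(-\pi,\pi]$ define the real Fourier modes
\[
y_j(\omega)=(\sigma_A^2\tau M)^{-1/2}\sum_kY_{j,k}(\cos k\omega+\sin k\omega).
\]
Sums over $\omega$ always run over this grid. The \emph{aliases} $\xi_0\le\xi_1\le\dots$ of $\omega$ are the numbers $|\omega+2\pi l|$, $l\in\Z$, in increasing order. Thus $\xi_0=|\omega|$ and $m\pi\le\xi_m\le(m+1)\pi$. Put
\begin{equation}\label{eq:up}
u_m=e^{-\vt\xi_m^2},\qquad p_m=\frac{|\hat K(\xi_m)|^2}{2\vt\xi_m^2},\qquad \eps=n^{-1/10}.
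\end{equation}
Let $\P_{D,K}$ be the law of the data when $D_A=D$, and let $\Q_{D,K}$ be this law in the case $f_A=0$, $A_0=0$. The superscripts $\hi$ and $\lo$ denote restriction to the modes with $|\omega|\ge\eps$ and $|\omega|<\eps$.

\begin{proposition}\label{prop:structure}
\begin{enumerate}
\item Under $\Q_{D_A,K}$ the vectors $y(\omega)\in\R^N$ are independent. For $\omega\ne0$, $y(\omega)$ is distributed as a sum of independent centred Gaussian AR(1) processes $a_m$, $m\ge0$, started at $a_{m,0}=0$, with coefficients $u_m$ and stationary variances $p_m$.
\item We have $\norm{\P^{\hi}_{D,K}-\Q^{\hi}_{D,K}}_{\mathrm{TV}}\to0$, uniformly in $K\in\mathcal K$ and in $D$ from compact subsets of $(0,\infty)$.
\end{enumerate}
\end{proposition}

The kernel therefore affects the amplitudes $p_m$ but not the decay factors $u_m$. The nonlinearity and the hidden inhibitor are asymptotically invisible in the high modes.

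\section{The effect of finite differences}\label{sec:fd}

With $\Delta_\delta Y_{j,k}=\delta^{-2}(Y_{j,k+1}-2Y_{j,k}+Y_{j,k-1})$, the discretised augmented MLE is
\[
\hat D^{\mathrm{FD}}=\frac{\sum_{j<N}\sum_k\Delta_\delta Y_{j,k}\,(Y_{j+1,k}-Y_{j,k})}{\tau\sum_{j<N}\sum_k(\Delta_\delta Y_{j,k})^2}.
\]
The step of the finite difference is of the same order as the resolution, so the discretisation error persists in the limit.

\begin{theorem}\label{thm:fd}
Let $K\in\mathcal K$ and $\mathfrak s(\xi)=2-2\cos\xi$. Then $\hat D^{\mathrm{FD}}\to G_K(D_A)$ in probability, where
\[
G_K(D)=\frac1r\,\frac{\int_\R\mathfrak s(\xi)(1-e^{-rD\xi^2})\,\xi^{-2}|\hat K(\xi)|^2d\xi}{\int_\R\mathfrak s(\xi)^2\,\xi^{-2}|\hat K(\xi)|^2d\xi}.
\]
The equation $G_K(D)=D$ has at most one positive solution. If $K$ is supported in $[-\frac12,\frac12]$, then $G_K<1/r$. For $K=\mathbf 1_{[-1/2,1/2]}$ we have $G_K'(0)=2$ and $G_K(\infty)=2/(3r)$.
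\end{theorem}

For box pixels the estimator thus doubles small diffusivities and saturates at large ones. Inverting $G_K$ would repair this, but requires $K$.

\section{Parameter estimation}\label{sec:est}

Let $B$ be the forward shift, $[By]_j=y_{j+1}$. By Proposition \ref{prop:structure}(i), every polynomial $P$ satisfies, under $\Q_{D_A,K}$,
\begin{equation}\label{eq:moment}
\E\big[y_j\,[P(B)y]_j\big]=\sum_{m\ge0}p_m(1-u_m^{2j})\,P(u_m).
\end{equation}
An estimating equation that is unbiased for all amplitudes would need a polynomial vanishing at every $u_m$. We settle for the first $q$ of them, and for a candidate value $\theta$ of $\vt$ we take
\[
\Pi_\theta(z)=\prod_{m=0}^{q-1}\big(z-e^{-\theta\xi_m^2}\big).
\]
At $\theta=\vt$ the remaining bias is at most of order $\prod_{m<q}u_m\approx\exp(-\pi^2\vt q^3/3)$. It reaches $n^{-1/2}$ when $q$ is close to
\[
q_n(\vt)=\Big(\frac{3\log n}{2\pi^2\vt}\Big)^{1/3}.
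\]
As this depends on $\vt$, we first compute a pilot estimator at the long lag $\ell_n=\lceil1/\eps\rceil$,
\[
\tilde\vt=\frac{\sum_{\eps\le|\omega|\le2\eps}\sum_{j\le N-\ell_n}y_j(\omega)\big(y_j(\omega)-y_{j+\ell_n}(\omega)\big)}{\ell_n\sum_{\eps\le|\omega|\le2\eps}\sum_{j\le N-\ell_n}\omega^2y_j(\omega)^2}.
\]
With $q=\lceil q_n(\tilde\vt)\rceil+1$, the estimating function is
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\sum_{|\omega|>2\eps}\Psi_\omega(\theta),\qquad \Psi_\omega(\theta)=\omega^2e^{-q\tilde\vt\omega^2}\sum_{j=1}^{N-q}y_j(\omega)\,[\Pi_\theta(B)y(\omega)]_j .
\end{equation}
Let $\hat\vt$ be a zero of $\Psi$ in $[\tilde\vt/2,2\tilde\vt]$ closest to $\tilde\vt$, and set $\hat\vt=1$ if $\tilde\vt\le0$ or if there is no zero. Our estimator is $\hat D_A=\hat\vt/r$. It uses only the data and the grid.

\begin{theorem}\label{thm:clt}
Uniformly for $(D_A,K)$ in compact subsets of $(0,\infty)\times\mathcal K$,
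\[
v_n^{-1}\Big(\frac{\hat D_A}{D_A}-1\Big)\xrightarrow{d}N(0,1),\qquad v_n^2=16\sqrt{\frac3\pi}\,\frac{\sqrt{\log n}}{n}.
\]
\end{theorem}

The relative precision depends on nothing but the number of pixel values. The reason is that the filter compares observations $q$ frames apart, and only the modes $|\omega|\lesssim q^{-1/2}$ stay correlated for so long. On these modes $\hat K\approx1$. They carry the information
\begin{equation}\label{eq:J}
J_q=\frac n{2\pi}\int_\R\frac{\omega^2}{2\vt}e^{-2q\vt\omega^2}d\omega=\frac{n}{16\sqrt{2\pi}\,\vt^2(\vt q^3)^{1/2}},\qquad\text{so that}\quad J_{q_n(\vt)}=(\vt v_n)^{-2}.
\end{equation}
The product $\vt q^3$ governs both the bias and the loss of information, and so $r$ and $D_A$ cancel.

\begin{remark}\label{rem:noise}
Theorem \ref{thm:clt} holds for the same estimator if i.i.d.\ centred Gaussian camera noise, independent of $X$ and of unknown variance $O(\delta^2)$, is added to \eqref{eq:data}. Such noise adds to each $y(\omega)$ one more AR(1) component, with coefficient $0$ and bounded variance. The proof treats it like the components with $m\ge q$.
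\end{remark}

The theorem gives confidence intervals, either from the explicit variance or from the empirical variation across modes.

\begin{corollary}\label{cor:ci}
Let $z_{1-\alpha/2}$ be the standard normal $(1-\alpha/2)$-quantile. The interval with end points $\hat D_A(1\pm z_{1-\alpha/2}v_n)$ covers $D_A$ with probability tending to $1-\alpha$. The same holds if $v_n^2$ is replaced by $\hat v_n^2=(\hat\vt\,\Psi'(\hat\vt))^{-2}\sum_{|\omega|>2\eps}\Psi_\omega(\hat\vt)^2$.
\end{corollary}

\section{Optimality}\label{sec:opt}

We first bound the risk near a kernel $K\in\mathcal K$ with the following property.
\begin{itemize}
\item[(K)] On $(0,\infty)$ the function $\hat K$ is smooth, each of its derivatives is bounded, and $|\hat K(\xi)|\ge ce^{-C\xi^2}$ for some $c,C>0$.
\end{itemize}
In the next theorem everything in \eqref{eq:spde} except $D_A$ is fixed and may be known to the statistician.

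\begin{theorem}\label{thm:lower}
Let $K$ satisfy (K), let $0<\eta<D$, and let $\mathcal U$ be a neighbourhood of zero in the Schwartz space $\mathcal S(\R)$. For every bounded, continuous, non-decreasing $w:[0,\infty)\to[0,\infty)$,
\[
\liminf_{M\to\infty}\ \inf_{\hat D}\ \sup_{\substack{|D'-D|\le\eta\\ K'\in\mathcal K\cap(K+\mathcal U)}}\E_{D',K'}\Big[w\Big(v_n^{-1}\Big|\frac{\hat D}{D'}-1\Big|\Big)\Big]\ge\E[w(|Z|)],\qquad Z\sim N(0,1),
\]
where the infimum runs over all estimators based on \eqref{eq:data}.
\end{theorem}

For small $\mathcal U$ the parameter set is relatively compact, so $\hat D_A$ attains the bound by Theorem \ref{thm:clt}.

\begin{remark}
Gaussian kernels satisfy (K). So does the Cauchy density, all of whose small Schwartz perturbations are positive. Positivity of the kernel therefore does not remove the logarithm. The conclusion also holds at every even, compactly supported $K_0\in\mathcal K$, such as the box or the normalised bump of \cite{ABJR}. Indeed, the kernel with Fourier transform $\hat K_0(\xi)+it\xi e^{-\xi^2}$ satisfies (K) for $t\ne0$, and its difference from $K_0$ tends to zero in $\mathcal S(\R)$ as $t\to0$.
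\end{remark}

The alternatives behind Theorem \ref{thm:lower} decay rapidly, but need not have compact support. One may hope to recover the rate $n^{-1/2}$ for the non-overlapping $H^2$-kernels used in \cite{ABJR}. This fails already for the linear equation with unknown noise level. Let $\mathcal K(C_0)$ consist of the $K\in\mathcal K$ with support in $[-\frac12,\frac12]$ and $\norm K_{H^2}\le C_0$.

\begin{theorem}\label{thm:support}
Let $f_A=0$, $A_0=0$, let $C_0$ be sufficiently large, and let $\Theta\subset(0,\infty)^2$ be open and non-empty. For every $C_1>0$,
\[
\liminf_{M\to\infty}\ \inf_{\hat D}\ \sup_{(D_A,\sigma_A)\in\Theta,\ K\in\mathcal K(C_0)}\P\big(|\hat D-D_A|\ge C_1n^{-1/2}\big)\ge\frac12 .
\]
\end{theorem}

\begin{remark}
The loss is due to the unknown kernel. Suppose that $K$ is known, and fix a band $0<\omega_0\le|\omega|\le2\omega_0$ on which $\hat K\neq0$. By Proposition \ref{prop:structure}, \eqref{eq:moment} and \eqref{eq:var} below, the ratio $\sum_{\omega,j}y_jy_{j+1}/\sum_{\omega,j}y_j^2$ over this band equals $\sum_{\omega,m}p_mu_m/\sum_{\omega,m}p_m+O_\P(n^{-1/2})$. The main term is a known function of $\vt$ whose derivative is negative and locally bounded away from zero. Inverting it gives the rate $n^{-1/2}$, also for unknown $\sigma_A$.
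\end{remark}

\section{Application to the experimental design}\label{sec:exp}

The \emph{Dictyostelium} data in \cite[Section 6]{ABJR} have $L=20$, $M=100$ and $\tau=1$, so that $r=25$. The stencil is not specified there, and we assume the three-point rule. The reported estimates lie between $1.45\times10^{-2}$ and $1.9\times10^{-2}$. The value calibrated from the deterministic model, which is used in their simulations, is $4.415\times10^{-2}$.

By Theorem \ref{thm:fd}, at this mesh ratio the limit of $\hat D^{\mathrm{FD}}$ is below $4\times10^{-2}$ for every kernel supported in one pixel, whatever the true diffusivity. For the box kernel, evaluating the integrals gives
\[
G_K(4.415\times10^{-2})\approx1.67\times10^{-2}.
\]
The discretisation alone is thus large enough to account for the gap between the two sets of values. We have not reanalysed the data and do not claim that it is the actual cause. The central limit theorem of \cite{ABJR}, which concerns exact measurements of the Laplacian, is not affected.

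The filter needed at such sample sizes is short: $n=25\,000$ and $\vt=1.1$ give $q_n(\vt)\approx1.1$. Since \eqref{eq:J} is an approximation for large $q$, the formula for $v_n$ should not be expected to be accurate there. This is the reason for including $\hat v_n$ in Corollary \ref{cor:ci}.

\section{Discussion}\label{sec:disc}

The diffusivity of the activator can be recovered from pixel values without a model for the optics, the reaction terms or the inhibitor. Ignorance of the point spread function costs exactly a factor of order $(\log n)^{1/4}$, and the optimal relative variance is universal.

When the support of $K$ is known, Theorems \ref{thm:clt} and \ref{thm:support} show that the minimax rate is slower than $n^{-1/2}$ and no slower than $v_n$, but they do not determine it. We have also kept $\tau/\delta^2$ fixed and assumed that the whole contour is imaged. Other sampling regimes and two-dimensional images are not covered.

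\appendix
\section{Proofs}\label{app}

The constants $c,C>0$, and those implicit in $\lesssim$, do not depend on $n$ or $\omega$. For matrices, $\norm\cdot$ is the operator norm, $\norm\cdot_{\HS}$ is the Hilbert--Schmidt norm, and inequalities are meant as quadratic forms. By Wick's formula, centred jointly Gaussian vectors $U,V$ of length at most $N$ satisfy
\begin{equation}\label{eq:var}
\Var\langle U,V\rangle\le2N\norm{\Cov U}\,\norm{\Cov V}.
\end{equation}
For $q\asymp(\log n)^{1/3}$, a Riemann sum in the variable $\sqrt q\,\omega$ gives
\begin{equation}\label{eq:riemann}
N\sum_\omega\frac{\omega^2}{2\vt}e^{-2q\vt\omega^2}\sim J_q\asymp nq^{-3/2}.
\end{equation}
This remains true if the summands are multiplied by bounded factors that tend to one uniformly for $\sqrt q\,|\omega|$ in compact subsets of $(0,\infty)$.

\subsection{Structure of the data}

Let $\bar X=(\bar A,\bar I)$ solve \eqref{eq:spde} with $f_A=f_I=0$ and zero initial value, and put $F(t)=f_A(X(t,\cdot),\cdot)$.

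\begin{proof}[Proof of Proposition \ref{prop:structure}]
(i). An Ornstein--Uhlenbeck process with rate $\lambda$, started at zero, has at integer times the covariance
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)_{jj'}=\frac{e^{-\lambda|j-j'|}-e^{-\lambda(j+j')}}{2\lambda}=\frac2\pi\int_0^\infty\frac{\sin(jt)\sin(j't)}{t^2+\lambda^2}\,dt,
\end{equation}
extended continuously to $\lambda=0$. Expanding $\bar A$ in the Fourier basis of $\Lambda$ gives
\[
\Cov(Y_{j,k},Y_{j',k'})=\frac{\sigma_A^2\tau}M\sum_{\xi\in(2\pi/M)\Z}|\hat K(\xi)|^2\cos((k-k')\xi)\,\Gamma(\vt\xi^2)_{jj'}.
\]
In $(k,k')$ this is a symmetric circulant matrix, diagonalised by the orthonormal vectors $M^{-1/2}(\cos k\omega+\sin k\omega)_k$. The $y(\omega)$ are therefore independent, with covariances
\begin{equation}\label{eq:Sigma}
\Sigma_\omega=\sum_{m\ge0}|\hat K(\xi_m)|^2\,\Gamma(\vt\xi_m^2).
\end{equation}
This proves (i). For later use, the integral in \eqref{eq:Gamma} also shows that
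\begin{equation}\label{eq:loewner}
\pm\,\partial_\theta^k\,\Gamma(\theta\xi^2)\le C\,\Gamma(\vt\xi^2)\qquad\text{for }k\le2,\ \theta\in[\vt/2,2\vt],\ \xi\in\R.
\end{equation}

(ii). Let $H$ be the projection in $L^2(\Lambda)$ onto the functions $e^{2\pi ilx/L}$ with $2\pi|l|\ge\eps M$. The high modes are functions of $(HA(j\tau))_{j\ge1}$. By Gronwall's lemma, $\sup_t\norm{F(t)}_{L^2}\lesssim1+\sup_t\norm{\bar X(t)}_{L^2}$, and the right-hand side has Gaussian tails. Novikov's condition thus holds on short time intervals, and Girsanov's theorem removes the drift $HF$ from the equation for $HA$. The Kullback--Leibler divergence of this change of measure is
\[
\frac1{2\sigma_A^2}\E\int_0^T\norm{HF(t)}_{L^2}^2dt\lesssim(\eps M)^{-1/2}\sup_t\E\norm{F(t)}_{H^{1/4}}^2 .
\]
The supremum is bounded, locally uniformly in $D$. Indeed, $\E\norm{\bar X(t)}^2_{H^{1/4}}\lesssim\sum_l(1+|l|)^{-3/2}$, the heat semigroup maps $L^2$ to $H^{1/4}$ with norm $O(t^{-1/8})$, and $\norm{F}_{H^{1/4}}\lesssim1+\norm X_{H^{1/4}}$ because $f_A$ is Lipschitz.

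It remains to remove $HA_0$ from the linear equation. By the Markov property, the divergence is that between the two laws at time $\tau$. A Fourier coefficient with rate $\lambda$ and initial value $x$ contributes $x^2\lambda/(\sigma_A^2(e^{2\lambda\tau}-1))\le x^2/(2\sigma_A^2\tau)$. The total is $O(\tau^{-1}\norm{HA_0}_{L^2}^2)=O(\eps^{-4}M^{-2})=o(1)$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fd}]
In terms of the modes,
\[
r\hat D^{\mathrm{FD}}=\frac{n^{-1}\sum_\omega\mathfrak s(\omega)\sum_{j<N}y_j(y_j-y_{j+1})}{n^{-1}\sum_\omega\mathfrak s(\omega)^2\sum_{j<N}y_j^2}.
\]
First let $A=\bar A$. Since $\mathfrak s(\omega)\E y_j^2\lesssim1$, numerator and denominator are averages of $M$ independent variables with bounded variances. By \eqref{eq:moment} and dominated convergence, their means tend to $(4\pi\vt)^{-1}$ times the two integrals in $G_K(D_A)$.

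In general, summation by parts writes both as quadratic forms of norm $O(1/n)$ in the variables $(Y_{j,k+1}-Y_{j,k})/\delta$. The contribution of $\bar A$ to these variables has bounded second moments. The mild formulation shows that $\partial_x(A-\bar A)$ is almost surely bounded, so the contribution of $A-\bar A$ is uniformly $O_\P(\delta^{1/2})$. By the Cauchy--Schwarz inequality it does not change the limits.

The function $G_K$ is strictly concave with $G_K(0)=0$, so it has at most one positive fixed point. For $\bar K=K*\mathbf 1_{[-1/2,1/2]}$, Plancherel's identity gives
\[
rG_K(\infty)=\frac{\norm{\bar K}_{L^2}^2}{\norm{\bar K-\bar K(\cdot-1)}_{L^2}^2}.
\]
Let $K$ be supported in $[-\frac12,\frac12]$ and $P(x)=\int_{-\infty}^xK$. The numerator is $\int_{-1/2}^{1/2}(P^2+(1-P)^2)$, and the denominator exceeds it by $\int_{-1/2}^{1/2}(1-2P)^2$. Hence $G_K<1/r$. For the box these integrals are $2/3$ and $1/3$, and $G_K'(0)=\norm{K-K(\cdot-1)}_{L^2}^2=2$.
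\end{proof}

\subsection{Results on parameter estimation}

We argue along a convergent sequence of parameters $(D_A,K)$ and suppress its index. The functions $\hat K$ are then uniformly bounded and equicontinuous. Only high modes enter the estimator, so by Proposition \ref{prop:structure}(ii) we may work under $\Q_{D_A,K}$. Write $y=a+b$ with $a=a_0$ and $b=\sum_{m\ge1}a_m$. The innovations $\zeta_j=a_j-u_0a_{j-1}$ have variance $\kappa=p_0(1-u_0^2)\lesssim1$. From $\norm{\Cov a_m}\le p_m(1+u_m)/(1-u_m)$ and $\sum_{m\ge1}p_m\lesssim1$ we obtain
\begin{equation}\label{eq:basic}
\norm{\Cov b}\lesssim1,\qquad\norm{\Cov y}\lesssim\omega^{-4},\qquad\E y_j^2\lesssim\omega^{-2}.
\end{equation}
Since $N\eps^2\to\infty$, the time averages of the factors $1-u_0^{2j}$ in \eqref{eq:moment} tend to one uniformly in $|\omega|\ge\eps$. Finally, put $\rho=\prod_{l\ge1}(1-e^{-4\pi^2\vt l^2})^2>0$.

\begin{proof}[Proof of Theorem \ref{thm:clt} and Corollary \ref{cor:ci}]
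For $\eps\le|\omega|\le2\eps$, \eqref{eq:moment} gives
\[
\E[y_j(y_j-y_{j+\ell_n})]=\vt\ell_n\omega^2\,\E y_j^2+O(1).
\]
The denominator of $\tilde\vt$ thus has mean of exact order $n$, and the numerator minus $\vt$ times the denominator has mean $O(n\eps)$. By \eqref{eq:var} and \eqref{eq:basic}, both have variance $O(n\eps^{-7})=o(n^2\eps^2)$. Hence $\tilde\vt-\vt=O_\P(\eps)$.

The pilot is independent of the modes $|\omega|>2\eps$. After conditioning, we may therefore take it to be a deterministic sequence with $|\tilde\vt-\vt|\le n^{-1/11}$. Then $q\sim q_n(\vt)$ and $J_q\sim(\vt v_n)^{-2}$. By Proposition \ref{prop:Psi}(i)--(iii) below, with probability tending to one, $\Psi$ has exactly one zero within distance $n^{-1/12}$ of $\vt$, and this zero is at distance $O_\P(J_q^{-1/2})$. It is then the zero closest to $\tilde\vt$. The mean value theorem gives
\[
J_q^{1/2}(\hat\vt-\vt)=-\frac{\Psi(\vt)}{\rho J_q^{1/2}}\,(1+o_\P(1))\xrightarrow{d}N(0,1).
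\]
Parts (iii) and (iv) give $\hat v_n/v_n\to1$ in probability, and the corollary follows from Slutsky's lemma.
\end{proof}

\begin{proposition}\label{prop:Psi}
Let $\tilde\vt$ be deterministic with $|\tilde\vt-\vt|\le n^{-1/11}$. Then:
\begin{enumerate}
\item $\E\Psi(\vt)=o(J_q^{1/2})$;
\item $(\Psi(\vt)-\E\Psi(\vt))/(\rho J_q^{1/2})\xrightarrow{d}N(0,1)$;
\item $\sup_{|\theta-\vt|\le n^{-1/12}}|\Psi'(\theta)/(\rho J_q)-1|\to0$ in probability;
\item $\sum_{|\omega|>2\eps}\Psi_\omega(\theta_n)^2/(\rho^2J_q)\to1$ in probability whenever $\theta_n=\vt+O_\P(J_q^{-1/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i). We have $\Pi_\vt(u_m)=0$ for $m<q$. For $m\ge q$, the inequality $\sum_{i<q}i^2\ge(q-1)^3/3+(q-1)^2/2$ and the choice of $q$ give
\[
|\Pi_\vt(u_m)|\le\prod_{i<q}u_i\le n^{-\vt/(2\tilde\vt)}e^{-\pi^2\vt(q-1)^2/2}\lesssim n^{-1/2}e^{-cq^2}.
\]
By \eqref{eq:moment}, $|\E\Psi_\omega(\vt)|\lesssim Nn^{-1/2}e^{-cq^2}$. Summing over $\omega$ proves (i).

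(ii). Factorise $\Pi_\vt(z)=(z-u_0)R(z)$ with $R(z)=\sum_{i=0}^{q-1}\beta_iz^{q-1-i}$, and note that $\sum_i2^i|\beta_i|\le\prod_{m\ge1}(1+2u_m)\lesssim1$. Put $b'=R(B)b$ and $V_i=\sum_ja_j\zeta_{j+q-i}$, where sums over $j$ run from $1$ to $N-q$. Then
\[
\sum_jy_j[\Pi_\vt(B)y]_j=\sum_{i<q}\beta_iV_i+\sum_ja_j(b'_{j+1}-u_0b'_j)+\sum_jb_j[\Pi_\vt(B)y]_j .
\]
The vectors $b$, $b'$ and $\Pi_\vt(B)y$ have covariances of bounded norm. By \eqref{eq:var} the third sum has variance $O(N)$. The second sum equals
\[
\sum_j(a_{j-1}-u_0a_j)b'_j+a_{N-q}b'_{N-q+1}.
\]
Here $b'$ is independent of $a$, $\E(a_{j-1}-u_0a_j)^2\le\kappa$ and $\E a_j^2\le\kappa N$. So this sum has second moment $O(N)$.

For the first sum, collect the coefficient of each innovation in $V_i-V_0$. As $i<q$, the resulting terms are orthogonal. Apart from $2i$ boundary terms, the coefficients have the form $a_{j+i}-a_j$, with second moment at most $2p_0(1-u_0^i)\lesssim i$. Hence $\E(V_i-V_0)^2\lesssim iN$, and the first sum differs from $R(1)V_0$ by $O(N^{1/2})$ in $L^2$. Since $\E V_0^2\sim Np_0\kappa\lesssim N\omega^{-2}$, we conclude that, uniformly in $|\omega|>2\eps$,
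\[
\Var\Psi_\omega(\vt)=N\omega^4e^{-2q\tilde\vt\omega^2}\Big(R(1)^2p_0\kappa\,(1+o(1))+O(|\omega|^{-1})\Big).
\]
For $|\omega|\asymp q^{-1/2}$ we have $R(1)/\rho\to1$, $\kappa\to1$ and $2\vt\omega^2p_0\to1$. The error terms sum to $O(nq^{-2})=o(J_q)$, so \eqref{eq:riemann} yields $\Var\Psi(\vt)\sim\rho^2J_q$.

The $\Psi_\omega(\vt)$ are independent, with variances $O(N)=o(J_q)$. Each is a quadratic form in centred Gaussian variables, so its fourth central moment is at most $15$ times its squared variance. Lyapunov's theorem gives (ii).

(iii). We apply \eqref{eq:moment} to
\[
P(z)=\partial_\theta\Pi_\theta(z)\big|_{\theta=\vt}=\sum_{i<q}\xi_i^2u_i\prod_{i'<q,\ i'\ne i}(z-u_{i'}).
\]
For $m\ge1$ we have $|P(u_m)|\lesssim u_1^{q-2}\lesssim e^{-cq}$. Moreover $P(u_0)=\omega^2u_0^q\prod_{m=1}^{q-1}(1-u_m/u_0)$, where the product lies in $[0,1]$ and is asymptotic to $\rho$ for $|\omega|\asymp q^{-1/2}$. Thus $\E\Psi'(\vt)\sim\rho J_q$ by \eqref{eq:riemann}.

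For $\theta\ge\vt/2$ the coefficient vectors of $\partial_\theta\Pi_\theta$ and $\partial^2_\theta\Pi_\theta$ are bounded in $\ell^1$. By \eqref{eq:var} and \eqref{eq:basic},
\[
\Var\Psi'(\vt)\lesssim n\eps^{-4}=o(J_q^2),\qquad\sup_{\theta\ge\vt/2}|\Psi''(\theta)|\lesssim\sum_\omega\sum_{j\le N}\omega^2y_j^2=O_\P(n).
\]
Since $n^{11/12}=o(J_q)$, (iii) follows.

(iv). By the proof of (ii), $\sum_\omega(\Psi_\omega(\vt)-\E\Psi_\omega(\vt))^2$ has mean $\sim\rho^2J_q$ and variance $O(NJ_q)=o(J_q^2)$. By the proof of (i), $\sum_\omega(\E\Psi_\omega(\vt))^2\lesssim N=o(J_q)$. Finally, on the event $\theta_n\ge\vt/2$,
\[
\sum_\omega(\Psi_\omega(\theta_n)-\Psi_\omega(\vt))^2\lesssim(\theta_n-\vt)^2\sum_\omega\Big(\sum_{j\le N}\omega^2y_j^2\Big)^2=O_\P(nN/J_q)=o_\P(J_q).\qedhere
\]
\end{proof}

\subsection{Results on optimality}

For an even sequence $d$ on $\Z$, let $\mathsf C(d)$ be the $N\times N$ matrix with entries $d(j-j')-d(j+j')$. Then $\norm{\mathsf C(d)}\le2\norm d_{\ell^1}$. For $\omega\neq0$ put $\gamma_m(\ell)=p_mu_m^{|\ell|}$ and $\gamma=\sum_m\gamma_m$, so that $\Sigma_\omega=\mathsf C(\gamma)$. Let $\mathsf F$ be the matrix of the filter $x\mapsto(x_j-u_0x_{j-1})_j$, with $x_0=0$. Then $\mathsf F\mathsf C(\gamma_0)\mathsf F^\top=\kappa\,\Id$. Under (K) we have $\kappa\gtrsim1$, and so
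\begin{equation}\label{eq:white}
\Sigma_\omega\ge\mathsf C(\gamma_0)\ge c\,\Id,\qquad\norm{\Sigma_\omega^{-1/2}S\Sigma_\omega^{-1/2}}_{\HS}\le\kappa^{-1}\norm{\mathsf FS\mathsf F^\top}_{\HS}
\end{equation}
for every matrix $S$. A dot denotes the derivative in $\vt$ for fixed $K$.

For an integer $q$ let
\[
\mathcal I_q=\{m\in\Z:\sqrt q\le m<\sqrt q+q\},\qquad\Omega_q=\{\omega\in(0,\pi):\sin\omega\ge q^{-2}/2\}.
\]
We call a family of functions on $\Omega_q$ \emph{tame} if, for each $k\ge0$, their $k$th derivatives are uniformly bounded by a power of $q$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\vt=rD$ and $h=\vt v_n$. Fix $0<\alpha<1$ and put $q=\lfloor\alpha q_n(\vt)\rfloor$. Then
\begin{equation}\label{eq:alpha}
h^2J_q\to\alpha^{-3/2},\qquad\exp(\pi^2\vt q^3/3)=n^{\alpha^3/2+o(1)}.
\end{equation}

\emph{Step 1: cancelling the short lags.} Let $\omega\in\Omega_q$. The Fourier series of $\gamma_0$ is $\kappa|1-u_0e^{it}|^{-2}$. Differentiating its logarithm shows that $\dot\gamma_0=\gamma_0*\phi$, where
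\[
\phi(0)=\dot\kappa/\kappa,\qquad\phi(\ell)=-\omega^2u_0^{|\ell|}\quad(\ell\ne0).
\]
Put $\psi(\ell)=\phi(\ell)\mathbf 1_{\{|\ell|\ge q\}}$ and $\nu_0=-p_0\sum_{|k|<q}\phi(k)u_0^{-k}$. The function $\nu_0$ is tame, because $\phi(k)u_0^{-k}=-\omega^2$ for $k>0$. For $\ell\ge q$ we have $(\gamma_0*(\phi-\psi))(\ell)=-\nu_0u_0^\ell$. Consider
\[
d_0:=\dot\gamma+\nu_0u_0^{|\cdot|}-\gamma_0*\psi=\sum_{m\ge1}\dot\gamma_m+\nu_0u_0^{|\cdot|}+\gamma_0*(\phi-\psi).
\]
By (K), the values $d_0(\ell)$, $0\le\ell<q$, are tame. For $\ell\ge q$ only the first term on the right remains, and so $\sum_{\ell\ge q}|d_0(\ell)|\lesssim e^{-cq}$. Let $(\nu_m)_{m\in\mathcal I_q}$ be given by Lemma \ref{lem:interp} below with $z_\ell=-d_0(\ell)$. Part (i) of that lemma yields
\begin{equation}\label{eq:cancel}
\dot\gamma+\sum_{m\in\mathcal I_q\cup\{0\}}\nu_mu_m^{|\cdot|}=\gamma_0*\psi+d_1,\qquad\norm{d_1}_{\ell^1}\lesssim e^{-cq}.
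\end{equation}

\emph{Step 2: the alternatives.} Let $\chi(\omega)=\chi_0(q^2|\sin\omega|)$, where $\chi_0:\R\to[0,1]$ is smooth, vanishes on $(-\infty,\frac23]$ and equals one on $[1,\infty)$. The map $\omega\mapsto\xi_m$ is an isometry from $[0,\pi]$ onto $[m\pi,(m+1)\pi]$. We can therefore define an even function $g\in C_c^\infty(\R)$ by
\[
g(\pm\xi_m)=\chi(\omega)\,\nu_m/p_m\qquad\text{for }m\in\mathcal I_q\cup\{0\},\ \omega\in\Omega_q,
\]
and $g=0$ elsewhere. Its support lies in $[-Cq,Cq]$. By (K), each derivative of $1/p_m$ is at most $e^{O(q^2)}=n^{o(1)}$. By Lemma \ref{lem:interp}(ii) and \eqref{eq:alpha},
\begin{equation}\label{eq:g}
h\norm{g^{(k)}}_\infty\le n^{(\alpha^3-1)/2+o(1)}\qquad\text{for every }k\ge0.
\end{equation}
For fixed $s\in\R$ and large $n$ define
\[
D_s=D(1+sv_n),\qquad\hat K_s=\hat K\sqrt{1+shg}.
\]
Then $rD_s=\vt+sh$ and $K_s\in\mathcal K$, and \eqref{eq:g} shows that $K_s-K\to0$ in $\mathcal S(\R)$. So $(D_s,K_s)$ eventually belongs to the parameter set of the theorem. Moreover, $g$ vanishes on $(-\eps,\eps)+2\pi\Z$. By Lemma \ref{lem:low} below, $\P_{D_s,K_s}$ is asymptotically the product of $\Q^{\hi}_{D_s,K_s}$ and a law that does not depend on $s$. As $w$ is bounded, we may replace it by this product.

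\emph{Step 3: the information.} Let $\Sigma(s)$ be the block diagonal covariance matrix of $\Q^{\hi}_{D_s,K_s}$. By \eqref{eq:Sigma} and \eqref{eq:loewner},
\begin{equation}\label{eq:expand}
\Sigma(0)^{-1/2}\Sigma(s)\Sigma(0)^{-1/2}=\Id+shE+E',
\end{equation}
where $\norm E\lesssim1+\norm g_\infty$ and $\norm{E'}\lesssim h^2(1+\norm g_\infty)$. In view of \eqref{eq:g}, $h\norm E\to0$ and $\norm{E'}_{\HS}\le\sqrt n\,\norm{E'}\to0$. By \eqref{eq:cancel}, applied to $|\omega|$, the blocks of $E$ are
\[
E_\omega=\Sigma_\omega^{-1/2}\Big((1-\chi)\dot\Sigma_\omega+\chi\,\mathsf C(d_1)+\chi\,\mathsf C(\gamma_0*\psi)\Big)\Sigma_\omega^{-1/2}.
\]
The first term has norm $O(1)$ by \eqref{eq:loewner}, and it occurs for $O(Mq^{-2})$ modes. The second has norm $O(e^{-cq})$ by \eqref{eq:white}. For the third, applying the filter in both indices gives
\begin{gather*}
\kappa^{-1}\big(\mathsf F\mathsf C(\gamma_0*\psi)\mathsf F^\top\big)_{jj'}=\psi(j-j')-\tilde\psi(j+j'),\\
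\tilde\psi(k)=-u_0\psi(k-1)+(1-u_0^2)\sum_{l\ge0}u_0^l\psi(k+l).
\end{gather*}
Since $|\tilde\psi(k)|\le2\omega^2u_0^k$ for $k\ge2$, the matrix $(\tilde\psi(j+j'))$ has Hilbert--Schmidt norm $O(1)$. The squared Hilbert--Schmidt norm of $(\psi(j-j'))$ is at most $2N\omega^4u_0^{2q}/(1-u_0^2)$. Using \eqref{eq:white} and \eqref{eq:riemann}, we arrive at
\[
\norm E_{\HS}\le(2J_q)^{1/2}(1+o(1))+O\big(\sqrt n/q+\sqrt n\,e^{-cq}+\sqrt M\big)=(2J_q)^{1/2}(1+o(1)).
\]

\emph{Step 4: conclusion.} By \eqref{eq:alpha}, every subsequence has a further subsequence along which $\frac12h^2\norm E_{\HS}^2\to\iota\le\alpha^{-3/2}$. Let $U$ be the vector of high modes multiplied by $\Sigma(0)^{-1/2}$. It is standard normal for $s=0$. By \eqref{eq:expand}, the log-likelihood ratio of $s$ against $0$ equals
\[
s\Delta_n-\tfrac12s^2\iota+o_\P(1),\qquad\Delta_n=\tfrac h2\big(U^\top EU-\operatorname{tr}E\big),
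\]
and $\Delta_n\xrightarrow{d}N(0,\iota)$ because $h\norm E\to0$. Under such an expansion, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that any estimators $\hat s_n$ satisfy
\[
\sup_{S\subset\R\text{ finite}}\ \liminf_n\ \max_{s\in S}\ \E_s[w(|\hat s_n-s|)]\ge\E[w(\iota^{-1/2}|Z|)].
\]
For $\iota=0$ the laws merge in total variation, and the bound holds with $\sup w$ on the right. Take $\hat s_n=(\hat D/D-1)/v_n$. Since $D_s/D\to1$, the limit inferior in the theorem is at least $\E[w(\alpha^{3/4}|Z|)]$. Now let $\alpha\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:interp}
For $\omega\in\Omega_q$ and $z_0,\dots,z_{q-1}\in\R$, the system $\sum_{m\in\mathcal I_q}\nu_mu_m^\ell=z_\ell$, $0\le\ell<q$, has a unique solution. As $q\to\infty$:
\begin{enumerate}
\item $\sum_{\ell\ge q}\big|\sum_{m\in\mathcal I_q}\nu_mu_m^\ell\big|\lesssim e^{-cq}\sum_{\ell<q}|z_\ell|$;
\item if the $z_\ell$ are tame, then $\nu_m$ and each of its derivatives in $\omega$ are bounded by $\exp((1+o(1))\pi^2\vt q^3/3)$, uniformly in $m$ and $\omega$.
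\end{enumerate}
\end{lemma}

\begin{proof}
Distinct aliases differ by at least $2\sin\omega\ge q^{-2}$. Hence
\begin{equation}\label{eq:gap}
|u_m-u_{m'}|\ge cq^{-2}\max(u_m,u_{m'}),\qquad m\ne m',
\end{equation}
and the Vandermonde system is invertible.

(i). The summable sequence $x_\ell=\sum_m\nu_mu_m^\ell$ satisfies the linear recursion with characteristic polynomial $\prod_{m\in\mathcal I_q}(z-u_m)$. The absolute values of its non-leading coefficients add up to $\bar u=\prod_{m\in\mathcal I_q}(1+u_m)-1\lesssim e^{-\pi^2\vt q}$. Thus $\sum_{\ell\ge q}|x_\ell|\le\bar u\sum_{\ell\ge0}|x_\ell|$, which gives (i).

(ii). Write $\prod_{m'\ne m}(z-u_{m'})=\sum_\ell\pi_{m,\ell}z^\ell$, with $m'$ ranging over $\mathcal I_q$. Then
\[
\nu_m=\frac{\sum_{\ell<q}\pi_{m,\ell}z_\ell}{\prod_{m'\ne m}(u_m-u_{m'})}.
\]
The numerator is tame. By \eqref{eq:gap}, so is the logarithmic derivative of the denominator. The reciprocal of the denominator is bounded in absolute value by
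\[
(Cq^2)^q\prod_{m'\in\mathcal I_q}u_{m'}^{-1}\le(Cq^2)^q\exp\Big(\pi^2\vt\sum_{1\le i\le q+\sqrt q+1}i^2\Big)=\exp\big((1+o(1))\pi^2\vt q^3/3\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
Let $D_n=D+O(v_n)$ and $K_n\to K$ in $\mathcal K$, with $\hat K_n=\hat K$ on $(-\eps,\eps)+2\pi\Z$. Then
\[
\norm{\P_{D_n,K_n}-\P^{\lo}_{D,K}\otimes\Q^{\hi}_{D_n,K_n}}_{\mathrm{TV}}\to0.
\]
\end{lemma}

\begin{proof}
Let $A^D$ solve the first equation of \eqref{eq:spde} with $f_A=0$, diffusivity $D$ and initial value $A_0$. Denote the law of the corresponding data by $\tilde\Q_{D,K}=\tilde\Q^{\lo}_{D,K}\otimes\tilde\Q^{\hi}_{D,K}$. Let $I^D$ solve the second equation with $A^D$ in place of $A$. Let $\mathcal L_D$ be the stochastic exponential, at time $T$, of $\sigma_A^{-1}\int\langle f_A((A^D,I^D),\cdot),dW_A\rangle$. As in the proof of Proposition \ref{prop:structure}, $\E\mathcal L_D=1$. Under the density $\mathcal L_D$, the pair $(A^D,I^D)$ solves \eqref{eq:spde}. By the Lipschitz property $\mathcal L_{D_n}\to\mathcal L_D$ in probability, and hence in $L^1$ by Scheff\'e's lemma.

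Fix $\eta>0$. The processes $A^D$ and $W_A$ generate the same $\sigma$-field. There is therefore a bounded continuous function $\Phi$ of finitely many Fourier coefficients at finitely many times such that $\E\big|\E[\mathcal L_D\,|\,W_A]-\Phi(A^D)\big|\le\eta$. Replace these coefficients by their Riemann sums, computed from $\delta^{-1/2}Y_{j,k}$ at the nearest frames. For large $n$ this gives a function $\Phi_n$ of the low modes. The map $(D,t,x)\mapsto A^D(t,x)$ is continuous in mean square. So $\Phi_n$, evaluated at the data generated by $(A^{D_n},K_n)$, converges to $\Phi(A^D)$ in $L^1$. These data are functions of $W_A$, and consequently
\begin{equation}\label{eq:Phi}
\norm{\P_{D_n,K_n}-(\Phi_n\tilde\Q^{\lo}_{D_n,K_n})\otimes\tilde\Q^{\hi}_{D_n,K_n}}_{\mathrm{TV}}\le\eta+o(1).
\end{equation}
The same argument for the constant sequence gives $\norm{\P^{\lo}_{D,K}-\Phi_n\tilde\Q^{\lo}_{D,K}}_{\mathrm{TV}}\le\eta+o(1)$.

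The assumption on $\hat K_n$ implies $\tilde\Q^{\lo}_{D_n,K_n}=\tilde\Q^{\lo}_{D_n,K}$. The Kullback--Leibler divergence of this Gaussian law from $\tilde\Q^{\lo}_{D,K}$ tends to zero. Indeed, the covariances contribute $O(n\eps v_n^2)$ by \eqref{eq:loewner}. The difference of the means is produced by the source term $(D_n-D)\partial_x^2\,\E A^{D_n}$, so by the Cameron--Martin theorem it contributes $O(v_n^2)$. Finally, $\tilde\Q^{\hi}$ may be replaced by $\Q^{\hi}$, by Proposition \ref{prop:structure}(ii). Insert these facts in \eqref{eq:Phi} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
Let $K\in\mathcal K$ be the normalised threefold convolution power of $e^x\mathbf 1_{[-1/6,1/6]}(x)$. It is supported in $[-\frac12,\frac12]$ and $|\hat K(\xi)|\asymp(1+|\xi|)^{-3}$. Let $C_0>\norm K_{H^2}$, fix $(D,\sigma)\in\Theta$, and put $\vt=rD$ and $h=2rC_1n^{-1/2}$.

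Call $\varphi\in C_c^\infty((-1,1))$ admissible if it is real and even with $\varphi(0)=0$. We use the Boas--Kac--Krein theorem (see \cite{EGR}): a real, even, continuous, positive definite function supported in $[-1,1]$ is the autocorrelation of a real $L^2$-function supported in $[-\frac12,\frac12]$. For admissible $\varphi$ and large $n$ it provides $K_1\in\mathcal K(C_0)$ with
\[
|\hat K_1(\xi)|^2=|\hat K(\xi)|^2+2h\vt\xi^2\hat\varphi(\xi).
\]
We compare $(D,\sigma,K)$ with $(D+h/r,\ \sigma\sqrt{1+h/\vt},\ K_1)$, normalising the modes by $\sigma$ in both cases. Since $\xi^2\hat\varphi/|\hat K|^2$ is bounded, the covariances of all modes satisfy \eqref{eq:expand} with $s=1$, $\norm E=O(1)$ and $\norm{E'}=O(h^2)$. For $\omega\ne0$ the blocks are $E_\omega=E_\omega[\hat\varphi]$, where
\[
E_\omega[\nu]=\Sigma_\omega^{-1/2}\,\mathsf C\Big(\sum_m\nu(\xi_m)u_m^{|\cdot|}-z\Big)\Sigma_\omega^{-1/2},\qquad z_\ell=|\ell|\sum_m\xi_m^2p_mu_m^{|\ell|}.
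\]
The Kullback--Leibler divergence is therefore at most
\begin{equation}\label{eq:KL}
\frac CM\sum_{\omega\ne0}\norm{E_\omega[\hat\varphi]}^2+o(1),
\end{equation}
with $C$ independent of $\varphi$. The two diffusivities differ by $2C_1n^{-1/2}$. By the two-point method, it suffices to make the limit superior of \eqref{eq:KL} arbitrarily small.

Fix a small $\eta>0$. For $\eta\le|\omega|\le\pi-\eta$, the $z_\ell$ decay geometrically, uniformly in $\omega$. For these $\omega$ and $m\in\mathcal I_q$ define $\nu(\pm\xi_m)=\nu_m$ by Lemma \ref{lem:interp}, and put $\nu=0$ elsewhere. By Lemma \ref{lem:interp}(i) and \eqref{eq:white}, we can fix $q$ so large that $\norm{E_\omega[\nu]}^2\le\eta$ for these $\omega$. For the other $\omega$ we have $\norm{E_\omega[\nu]}\lesssim1$ by \eqref{eq:loewner}, since $\mathsf C(-z)=\dot\Sigma_\omega+\Sigma_\omega/\vt$. Thus $\limsup M^{-1}\sum_{\omega\neq0}\norm{E_\omega[\nu]}^2\lesssim\eta$.

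Let $\mu=\hat\varphi-\nu$. Poisson summation and $z_0=0$ give $\sum_m\mu(\xi_m)=0$, so that
\[
E_\omega[\hat\varphi]-E_\omega[\nu]=\sum_m\mu(\xi_m)\,\Sigma_\omega^{-1/2}\big(\mathsf C(u_m^{|\cdot|})-\Id\big)\Sigma_\omega^{-1/2}.
\]
By \eqref{eq:white}, the $m$th matrix has norm $O(u_m)$. For $m=0$ this uses $p_0\gtrsim1$ and $u_0\gtrsim1$. Since $\mu$ is bounded and piecewise continuous, the Cauchy--Schwarz inequality gives
\[
\limsup\frac1M\sum_{\omega\neq0}\norm{E_\omega[\hat\varphi]-E_\omega[\nu]}^2\lesssim\int_\R|\hat\varphi(\xi)-\nu(\xi)|^2e^{-\vt\xi^2}d\xi .
\]
The transforms of admissible functions are dense in the even part of $L^2(e^{-\vt\xi^2}d\xi)$. Indeed, if an even $\mu_0$ is orthogonal to all of them, then the Fourier transform of $\mu_0e^{-\vt\xi^2}$ is entire and vanishes on $(0,1)$, so $\mu_0=0$. We can thus choose $\varphi$ such that the last integral is below $\eta$. The limit superior of \eqref{eq:KL} is then $O(\eta)$, as required.
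\end{proof}

\end{document}
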